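# Order-statistic intervals for quantile treatment effects without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based Wald intervals for a quantile treatment effect (QTE) require a local density, an estimate of that density, and a large sample. We ask whether these requirements can be dropped without lengthening the interval. Our starting point is that the conservative variance of Han and Wang (2026) is asymptotically a perfect square. Under complete randomization, their interval therefore has the same first-order length as the one obtained by inverting Mood's test, whose classical justification assumes a constant effect. We prove that Mood's interval covers the QTE at the nominal level in every finite population, provided that the arms have equal size or the target is the median of an even number of units. Constant effects are exactly the least favorable case. The result fails for one-sided bounds, and it can fail when neither condition holds. In smooth populations, no valid interval based on the outcomes alone is uniformly shorter to first order. For rerandomization, with any allocation ratio and quantile level, we give a covariate-adjusted version whose asymptotic coverage is uniform over all potential outcomes and which is asymptotically no longer than the Wald interval.

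## 1 Introduction

In a randomized experiment, inference can rest on the assignment mechanism alone, with the potential outcomes held fixed. This approach is well developed for average effects, both under complete randomization and under rerandomization (Morgan and Rubin, 2012; Li, Ding and Rubin, 2018; Wang and Li, 2022). Han and Wang (2026) extended it to the *quantile treatment effect* (QTE), the difference between the quantiles of the two potential outcomes. Their confidence interval is asymptotic and uses a kernel density estimate. It also requires both distribution functions to be nearly linear around the target, which excludes atoms and gaps there.

The variance of the QTE estimator is not identified, so Han and Wang replace it by a Fréchet upper bound, in the spirit of Aronow, Green and Lee (2014). This bound is asymptotically $(\sigma_1+\sigma_0)^2$, where $\sigma_1$ and $\sigma_0$ are the scaled standard errors of the two sample quantiles. Under complete randomization their interval is thus as long as the set of differences of two one-arm intervals, *each at the nominal level*. One-arm intervals can be formed from order statistics with no assumption on the population (Sedransk and Meyer, 1978). Is their uncorrected difference valid with no assumption as well?

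There are reasons for doubt. A union bound gives twice the nominal error, and existing set-difference constructions for non-smooth outcomes use jointly valid bands (Chernozhukov et al., 2020). The uncorrected difference is the interval obtained by inverting the test of Mood (1950), and it was derived for a shift model (see Hettmansperger, 1984). For independent samples from two distributions with the same median but different shapes, that test does not keep its level even asymptotically (Pratt, 1964; Fligner and Rust, 1982). Intervals designed for that setting, such as those of Price and Bonett (2002) and Goldman and Kaplan (2018), again rely on smoothness and large samples.

Existing design-based results do not settle the question. Studentized randomization tests are valid for weak null hypotheses asymptotically (Wu and Ding, 2021). The exact methods of Rosenbaum (2001) assume nonnegative effects. Those of Caughey et al. (2023) and Du and Li (2026) concern quantiles of individual effects, a different estimand. The closest result is due to Sudijono, Dobriban and Tchetgen Tchetgen (2026), who show that Fisher's exact test, one- or two-sided, is valid in finite samples for a zero average effect in balanced experiments. Mood's test also uses a hypergeometric table, but it dichotomizes the outcomes at a point that depends on the assignment. This changes the problem: we show that its one-sided error can approach twice the nominal value.

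We prove that the two one-sided errors nevertheless compensate each other. With equal arms at any quantile, or at the median with any allocation, Mood's interval has its lowest coverage under constant effects. To our knowledge, this gives the first finite-population QTE interval known to be valid at every sample size, for arbitrary outcomes, with the first-order length of the Wald interval. We show that this length is optimal. We then treat rerandomization, where a Gaussian form of the same inequality gives asymptotic coverage uniformly over all outcomes.

Section 2 fixes notation. Section 3 gives the finite-sample results, Section 4 treats rerandomization, and Section 5 studies length. Section 6 concludes. All proofs are in the Appendix.

## 2 Problem set up

### 2.1 Finite population and experimental designs

Unit $i\in\{1,\dots,n\}$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and covariates $X_i\in\mathbb R^{K_n}$. For $z\in\{0,1\}$, let $F_z$ be the empirical distribution function of the $Y_i(z)$, and let $Y_{(1)}(z)\le\dots\le Y_{(n)}(z)$ be their ordered values. Fix $\alpha\in(0,1)$, put $k=\lceil n\alpha\rceil$, and assume $k<n$. The QTE is
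$$\tau_\alpha=q_{1,\alpha}-q_{0,\alpha},\qquad q_{z,\alpha}=Y_{(k)}(z).$$

Let $Z_i$ be the treatment indicator. Arm $z$ has $n_z=nr_z\ge1$ units. Its $j$th smallest observed outcome is $y_{z,j}$, with $y_{z,j}=-\infty$ for $j\le0$ and $y_{z,j}=\infty$ for $j>n_z$. Its sample quantile at level $t$ is $\hat q_z(t)=y_{z,\lceil n_zt\rceil}$. The confidence level is $1-\delta\in(0,1)$, and $c=\Phi^{-1}(1-\delta/2)$.

A *completely randomized experiment* (CRE) draws the treated set uniformly among sets of size $n_1$. Let $W_i$ be the covariates standardized so that $\sum_iW_i=0$ and $\sum_iW_iW_i^\top=(n-1)I$. *Rerandomization* (ReM) conditions the CRE on $M\le a_n$, where
$$M=(nr_1r_0)^{-1}\Big\|\sum_iZ_iW_i\Big\|^2 .$$
Write $p_n=\mathbb P(\chi^2_{K_n}\le a_n)$. A CRE without covariates is the case $K_n=0$, $p_n=1$.

Let $v_i(z)$ indicate that $Y_i(z)$ is among the $k$ smallest values of $Y(z)$. Ties are always broken by unit index. Define
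$$\kappa^2=\frac{k(n-k)}{n(n-1)},\qquad \beta_z=\frac{\sum_iv_i(z)W_i}{\kappa(n-1)},\qquad \rho_z=(1-\|\beta_z\|^2)^{1/2}.$$
Thus $\kappa^2$ is the finite-population variance of $v(z)$, and $\|\beta_z\|^2$ is its squared multiple correlation with the covariates.

### 2.2 The Wald interval and Mood's interval

The following condition is implied by Assumption 3 of Han and Wang (2026). We use it only to study length.

**Assumption 1.** For $z\in\{0,1\}$ there are numbers $f_z=f_{z,n}$, bounded away from $0$ and $\infty$, such that for every fixed $t$,
$$\sqrt n\,\{F_z(q_{z,\alpha}+t/\sqrt n)-F_z(q_{z,\alpha})\}-tf_z\to0 .$$

Under this condition, put $\sigma_z=\kappa\,(r_{1-z}/r_z)^{1/2}/f_z$. Let $\kappa_z^2$ be the variance of $\mathbb 1\{Y_i(z)\le q_{z,\alpha}\}$ and $b_z$ its covariance with $W_i$. In our notation, Han and Wang's variance components are
$$\tilde C_n=\frac{r_0\kappa_1^2}{r_1f_1^2}+\frac{r_1\kappa_0^2}{r_0f_0^2}+\frac{2\min(\kappa_1^2,\kappa_0^2)}{f_1f_0},\qquad B_n=\frac1{r_1r_0}\Big\|\frac{r_0b_1}{f_1}+\frac{r_1b_0}{f_0}\Big\|^2,$$
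and $\tilde A_n=\tilde C_n-B_n$. The half-length of their interval estimates $\nu_n/\sqrt n$, where $\nu_n$ is the $1-\delta/2$ quantile of $\tilde A_n^{1/2}\varepsilon+B_n^{1/2}L$. Here $\varepsilon$ is standard normal and $L$ is an independent symmetric truncated Gaussian variable. Under a CRE, $\nu_n=c\,\tilde C_n^{1/2}$.

Now let $H$ be the hypergeometric number of treated units in a fixed set of size $k$. Let $l$ be the largest integer with $\mathbb P(H<l)\le\delta/2$, and $u$ the smallest with $\mathbb P(H\ge u)\le\delta/2$. *Mood's interval* is
$$\hat{\mathcal C}_{\rm M}=\big[\,y_{1,l}-y_{0,k+1-l},\;\;y_{1,u}-y_{0,k+1-u}\,\big].$$
It is the set of differences of $[y_{1,l},y_{1,u}]$ and $[y_{0,k+1-u},y_{0,k+1-l}]$, which are $1-\delta$ intervals for $q_{1,\alpha}$ and $q_{0,\alpha}$.

## 3 Finite-sample coverage under CRE

Mood's statistic $N$ is the number of treated units among the $k$ smallest observed outcomes. If treatment affects no unit, $N$ is distributed as $H$. If only the two quantiles agree, its law depends on both marginal distributions and on how they are paired. Our main result says that, when $H$ is symmetric, these features can only make $N$ more concentrated.

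**Theorem 1.** *Consider a CRE with $n_1=n/2$ or $k=n/2$. Suppose that the $2n$ potential outcomes are distinct and nonzero, and that $Y(1)$ and $Y(0)$ each have exactly $k$ negative entries. Then for every $h\ge0$,*
$$\mathbb P(|N-kr_1|\le h)\ \ge\ \mathbb P(|H-kr_1|\le h).$$

A perturbation argument removes the restriction on ties.

**Theorem 2.** *Consider a CRE with $n_1=n/2$ or $k=n/2$. For arbitrary potential outcomes and any fixed $\theta_z\in[Y_{(k)}(z),Y_{(k+1)}(z)]$,*
$$\mathbb P(\theta_1-\theta_0\in\hat{\mathcal C}_{\rm M})\ge\mathbb P(l\le H<u).$$
*Moreover,*
$$\min_{Y(1),Y(0)\in\mathbb R^n}\mathbb P(\tau_\alpha\in\hat{\mathcal C}_{\rm M})=\mathbb P(l\le H<u)\ge1-\delta,$$
*and the minimum is attained when the effect is constant and the $Y_i(0)$ are distinct.*

For example, with ten units in each arm, $[y_{1,3}-y_{0,8},\,y_{1,8}-y_{0,3}]$ covers the difference of medians with probability at least $1-4252/184756>0.976$, whatever the forty potential outcomes are.

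*Remark 1.* For the median with $n$ odd and $n_0\ge2$, discard one control unit at random. Given that unit, the others form a CRE of even size. Each original median lies between the two middle values of the remaining population, so the first part of Theorem 2 applies. The difference of medians is therefore covered for odd $n$ as well.

The next result shows that Theorem 2 cannot be proved one tail at a time, and that its hypothesis cannot simply be deleted.

**Proposition 1.**

*(i) Let $n_1=k=n/2$. There are populations for which the probability that $\hat{\mathcal C}_{\rm M}$ lies entirely below $\tau_\alpha$ tends to $\delta$ as $n\to\infty$.*

*(ii) For $\alpha=2/5$, there are arbitrarily small values of $\delta$ for which some unbalanced CRE and some population give $\mathbb P(\tau_\alpha\in\hat{\mathcal C}_{\rm M})<1-\delta$.*

## 4 Uniform large-sample inference under ReM

Under ReM we still use four order statistics, but we let the covariates determine their indices. The construction combines the interval of Woodruff (1952) with a regression estimate of the distribution function (cf. Rao, Kovar and Mantel, 1990). The regression is fitted separately in each arm, as in Lin (2013) and Li and Ding (2020).

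Let $\hat v_i$ indicate that unit $i$ is among the $\lceil n_z\alpha\rceil$ smallest of its own arm $z$, and let $\bar W_z$ be the mean of $W_i$ in that arm. Define
$$\hat\beta_z=\frac1{\kappa n_z}\sum_{i:Z_i=z}(\hat v_i-\alpha)W_i,\qquad \hat\rho_z^2=\max\{1-\|\hat\beta_z\|^2,\ (\log n)^{-2}\},$$
$$\alpha_z^\pm=\alpha+\kappa\big\{\hat\beta_z^\top\bar W_z\pm c\,\hat\rho_z(r_{1-z}/n_z)^{1/2}\big\}.$$
The adjusted interval is
$$\hat{\mathcal C}_{\rm adj}=\big[\,\hat q_1(\alpha_1^-)-\hat q_0(\alpha_0^+),\;\;\hat q_1(\alpha_1^+)-\hat q_0(\alpha_0^-)\,\big].$$
We set it equal to $\mathbb R$ if some $\alpha_z^\pm$ falls outside $(0,1)$. Our only condition concerns the design and the covariates.

**Assumption 2.** The proportions $r_1,r_0$ are bounded away from zero, and $(\log n)^2\gamma_n^{1/3}/p_n\to0$, where
$$\gamma_n=\frac{(K_n+1)^{1/4}}{\sqrt{nr_1r_0}}\cdot\frac1n\sum_i(1+\|W_i\|)^3 .$$

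This allows $K_n\to\infty$ and $p_n\to0$. With a fixed number of covariates and bounded standardized third moments, it holds when $p_n\ge n^{-s}$ for some $s<1/6$.

No multiplicity correction is needed because of the following Gaussian counterpart of Theorem 1. The functions $g_z$ stand for the centered quantile functions, and they may jump.

**Lemma 1.** *Let $(\xi_1,\xi_0)$ be a centered Gaussian vector with variances at most one and arbitrary correlation. Let $g_1,g_0:\mathbb R\to\mathbb R$ be nondecreasing with $g_z(0)=0$. For every $t>0$,*
$$\mathbb P\{g_1(\xi_1-t)\le g_0(\xi_0+t),\ \ g_0(\xi_0-t)\le g_1(\xi_1+t)\}\ge2\Phi(t)-1 .$$

**Theorem 3.** *Under Assumption 2,*
$$\liminf_{n\to\infty}\ \inf_{Y(1),Y(0)\in\mathbb R^n}\mathbb P(\tau_\alpha\in\hat{\mathcal C}_{\rm adj}\mid M\le a_n)\ge1-\delta .$$
*The same holds for $\hat{\mathcal C}_{\rm M}$ under a CRE with $r_1,r_0$ bounded away from zero.*

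The infimum includes discrete outcomes, constant effects, and indicators that the covariates predict perfectly. Each of these violates a smoothness or nonsingularity condition of Han and Wang (2026).

## 5 Asymptotic length and optimality

We now show that these guarantees cost nothing to first order in smooth populations. Write $|\cdot|$ for the length of an interval.

**Theorem 4.** *Under Assumptions 1 and 2,*
$$\sqrt n\,|\hat{\mathcal C}_{\rm adj}|=2c(\sigma_1\rho_1+\sigma_0\rho_0)+o_p(1)\quad\text{under ReM},$$
$$\sqrt n\,|\hat{\mathcal C}_{\rm M}|=2c(\sigma_1+\sigma_0)+o_p(1)\quad\text{under a CRE}.$$
*For the Wald interval, $\tilde C_n=(\sigma_1+\sigma_0)^2+o(1)$ and*
$$\frac{\nu_n^2}{c^2}\ \ge\ \tilde A_n=(\sigma_1\rho_1+\sigma_0\rho_0)^2+\sigma_1\sigma_0\big\{\|\beta_1-\beta_0\|^2+(\rho_1-\rho_0)^2\big\}+o(1).$$

Under a CRE, Mood's interval thus matches the Wald interval. At the 95% level, a Bonferroni correction would lengthen it by about 14%, which takes about 31% more units to recover.

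Under ReM, the adjusted interval is asymptotically no longer than the Wald interval. It is strictly shorter when $\beta_1-\beta_0$ stays away from zero, however small $p_n$ is. For instance, if $\sigma_1=\sigma_0$, $\|\beta_z\|^2=1/2$ and $\beta_1\perp\beta_0$, the ratio of lengths is asymptotically at most $(2/3)^{1/2}$.

Without covariates, the length of Mood's interval cannot be improved. This holds even for procedures that know the densities and need only be valid in smooth populations.

**Theorem 5.** *Consider CREs with $r_1$ converging in $(0,1)$, and fix $f_1,f_0,w>0$. Let $\mathcal C_n$ be intervals computed from the assignment and the observed outcomes. Suppose that, along every sequence of populations satisfying Assumption 1 with these $f_z$,*
$$\liminf_n\mathbb P(\tau_\alpha\in\mathcal C_n)\ge1-\delta\quad\text{and}\quad\mathbb P(\sqrt n\,|\mathcal C_n|\le w)\to1 .$$
*Then $w\ge2c\lim_n(\sigma_1+\sigma_0)$.*

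## 6 Summary and Discussion

A finite-population QTE interval must allow for the least favorable pairing of the potential outcomes, and this makes the two standard errors add. We have shown that, for two-sided inference, the same allowance also covers every failure of smoothness. For balanced experiments and for medians this is an exact finite-sample statement about a classical interval.

Under ReM, and for other quantiles in unbalanced experiments, our guarantee is uniform in the outcomes but only asymptotic. Proposition 1 shows that some finite-sample correction is needed in the latter case, and we have not determined the smallest one. Theorem 5 does not cover procedures that use covariates, for which nonlinear adjustment may shorten the interval further.

## Appendix A: Proof

### A.1 Proof of Theorem 1

For a set $S$ of units, let $T_1(S)$ and $T_0(S)$ count its treated and control members. Put $S_z=\{i:Y_i(z)<0\}$ and $H_z=T_1(S_z)$. Each $H_z$ is distributed as $H$, which is symmetric about $kr_1$ in both cases of the theorem.

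In this subsection, $l,\dots,u-1$ denote the integers within distance $h$ of $kr_1$. We may assume that there is at least one, so $l<u$ and $l+u=2kr_1+1$. Since $N$ takes values in the support of $H$, we may also assume $\mathbb P(H<l)>0$. Then $l-1$ and $u$ lie in that support, so $1\le m\le n_1$ and $1\le k+1-m\le n_0$ for $m\in\{l,u\}$. For these $m$, the definition of $N$ gives
$$N<m\iff y_{1,m}>y_{0,k+1-m}.\tag{A.1}$$

We use two further facts.

(a) *$N$ lies between $H_1$ and $H_0$.* There are $k+H_1-H_0$ negative observed outcomes, of which $H_1$ are treated. The $k$ smallest outcomes are obtained from these by deleting $H_1-H_0$ outcomes or by adding $H_0-H_1$.

(b) *Moving one unit from control to treatment raises $N$ by $0$ or $1$.* Among the other $n-1$ observed outcomes, let $N^-$ count the treated among the $k-1$ smallest, and let $\zeta$ be the treatment indicator of the $k$th. Then $N-N^-\in\{0,\zeta\}$ before the move and $N-N^-\in\{\zeta,1\}$ after it.

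**Part 1: the case $k=n/2$.**

The sets $I=S_1\cap S_0$ and $O=(S_1\cup S_0)^c$ have the same size. Generate the assignment as follows. First assign the units of $S_1\triangle S_0$, leaving $t$ treatments for $I\cup O$. Next order $I$ and $O$ uniformly at random. Finally, independently of these orders, draw $X$ with probabilities proportional to $\binom{|I|}{x}\binom{|I|}{t-x}$, and treat the first $X$ units of $I$ and the first $t-X$ units of $O$.

Condition on everything except $X$. The mass function of $X$ is nonincreasing in $|x-t/2|$. Let $a\le b$ be the numbers $T_1(S_1\setminus S_0)$ and $T_1(S_0\setminus S_1)$ in increasing order, and let $N(x)$ be the value of $N$ when $X=x$. Facts (a) and (b) give
$$x+a\le N(x)\le x+b,\qquad N(x+1)\le N(x)+1 .$$
Extend $N(x)$ beyond the support of $X$ with unit slope. Both properties persist.

Let $x_0$ be the largest integer with $N(x_0)<l$. Then $l-b\le x_0+1\le l-a$, and $l\le N(x)<u$ on the block $\{x_0+1,\dots,x_0+u-l\}$. This block lies between its translates $[l-b,u-b)$ and $[l-a,u-a)$. These two are mirror images about $t/2$, because $(l-b)+(u-1-a)=n_1-a-b=t$.

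The probability of a block of given length is nonincreasing in the distance of its center from $t/2$. Our block is therefore at least as probable as either translate. One of the translates is the event $\{l\le H_1<u\}$. Averaging gives $\mathbb P(l\le N<u)\ge\mathbb P(l\le H<u)$.

**Part 2: the case $n_1=n/2$.**

Now $l+u=k+1$, and $Z$ has the same law as $1-Z$. We begin with a comparison lemma.

**Lemma A1.** *Let $S,S'$ be sets of units with $k\le|S|<|S'|$, and let $i\notin S$. Then*
$$\mathbb P\{T_0(S)=u-1,\ Z_i=0,\ T_1(S')<l\}\le\mathbb P\{T_1(S)=l-1,\ Z_i=1,\ T_0(S')<u\}.$$

*Proof.* Put $D=T_1(S)-T_1(S')$, $d=|S|-k+1$ and $\Gamma=T_1(S)-|S|/2$. Replace $Z$ by $1-Z$ on the right-hand side. Using $l+u=k+1$, the claim becomes
$$\mathbb P\Big\{\Gamma=\frac{d-(u-l)}2,\ D\ge d,\ Z_i=0\Big\}\le\mathbb P\Big\{\Gamma=\frac{d+(u-l)}2,\ D\ge d,\ Z_i=0\Big\}.\tag{A.2}$$

Call a nonnegative function $f$ on a translate of $\mathbb Z$ *$\mu$-rising* if $f(x)\le f(x')$ whenever $x\le x'$ and $x+x'\le2\mu$. We need three properties.

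- A nonincreasing function of $|x-\mu'|$ is $\mu$-rising if $\mu'\ge\mu$.
- A product of $\mu$-rising functions is $\mu$-rising.
- If $f$ is $\mu$-rising, so is $f(\cdot-\frac12)+f(\cdot+\frac12)$. For $x<x'$, compare $f(x-\frac12)$ with $f(x'+\frac12)$, and $f(x+\frac12)$ with $f(x'-\frac12)$.

We now partition the units. Pair each unit of $S\setminus S'$ with a distinct unit of $S'\setminus(S\cup\{i\})$, which is possible since $|S'|>|S|$. Call these pairs of the first kind. Let $E$ consist of $i$ and the unpaired units of $S'\setminus S$. Next pair as many units as possible of $I=S\cap S'$ with units of $O=(S\cup S'\cup\{i\})^c$, and call these pairs of the second kind. The remaining set $Q$ lies in $I$ or in $O$. Every pair has exactly one member in $S$.

A pair is *concordant* if its members receive the same treatment, and *discordant* otherwise. Condition on the assignment in $E$, on which pairs are concordant, and on the assignment within the discordant pairs of the first kind. Let $t=T_1(E)$. Among those discordant pairs, let $\Delta$ be the number whose member in $S$ is treated, minus the number whose member in $S$ is a control.

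If $Z_i=0$, then $D=\Delta-t$. So the event $\{D\ge d,Z_i=0\}$ is determined by the conditioning, and on it $\Delta\ge d+t$. To prove (A.2), it suffices to show that on this event the conditional mass function of $\Gamma$ is $(d/2)$-rising.

Suppose there are $m$ concordant pairs, of which $m/2+V$ are treated. Put $\epsilon=t-|E|/2$. Since $t\le|E|$, we have $\epsilon\le t/2$. Exactly half of all units are treated, so $T_1(Q)=|Q|/2-2V-\epsilon$. The conditional mass function of $V$ is therefore proportional to
$$\binom{m}{m/2+V}\binom{|Q|}{|Q|/2-2V-\epsilon}.$$
The first factor is nonincreasing in $|V|$ and the second in $|V+\epsilon/2|$. Moreover,
$$\Gamma=\frac\Delta2+J+R,\qquad J=\begin{cases}V,&Q\subset O,\\-V-\epsilon,&Q\subset I.\end{cases}$$
Here $R$ is a sum of independent fair $\pm\frac12$ variables, one for each discordant pair of the second kind, and $R$ is independent of $V$.

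As functions of $J$, the two factors are centered at $0$ and $-\epsilon/2$ in the first case, and at $-\epsilon$ and $-\epsilon/2$ in the second. All these centers are at least $-t/2$. By the three properties, the mass function of $J+R$ is $(-t/2)$-rising. Since $\Delta/2\ge(d+t)/2$, that of $\Gamma$ is $(d/2)$-rising. ∎

Next we prove
$$\mathbb P(N<l\le H_0)+\mathbb P(H_1<u\le N)\le\mathbb P(H_1<l\le H_0).\tag{A.3}$$
Let $L_z$ be the $l$th smallest of $\{Y_i(z):Z_i=1\}$, and $U_z$ the $u$th smallest of $\{Y_i(z):Z_i=0\}$. By (A.1), the first event in (A.3) is $\{0<U_0<L_1\}$. The second is $\{0<y_{1,u}<y_{0,l}\}$, which becomes $\{0<U_1<L_0\}$ when $Z$ is replaced by $1-Z$.

For $x\ge0$, put $S_z(x)=\{i:Y_i(z)\le x\}$ and
$$\Psi_z(x)=\mathbb P(U_z>x,\ L_{1-z}>x)=\mathbb P\{T_0(S_z(x))<u,\ T_1(S_{1-z}(x))<l\}.$$
The right-hand side of (A.3) is $\Psi_0(0)$. Whenever $|S_1(x)|=|S_0(x)|$, some permutation of the units exchanges the two sets, so $\Psi_1(x)=\Psi_0(x)$.

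Both functions change only at potential outcomes. At $x=Y_i(z)>0$, the function $\Psi_z$ drops by $\phi(x)$ and $\Psi_{1-z}$ drops by $\phi'(x)$, where
$$\phi(x)=\mathbb P(U_z=x<L_{1-z}),\qquad \phi'(x)=\mathbb P(L_z=x<U_{1-z}).$$
The left-hand side of (A.3) is the sum of $\phi(x)$ over all positive potential outcomes $x$. Apply Lemma A1 with $S=S_z(x)\setminus\{i\}$ and $S'=S_{1-z}(x)$. It shows that $\phi(x)\le\phi'(x)$ whenever the set that grows at $x$ was strictly the smaller one just before $x$.

As $x$ increases from $0$, the difference $|S_1(x)|-|S_0(x)|$ moves in steps of $\pm1$, starting and ending at zero. Split this walk into excursions from zero, and consider one during which $S_j(x)$ is the larger set. When $S_j$ grows, $\Psi_j$ drops by $\phi(x)$. When $S_{1-j}$ grows, $\Psi_j$ drops by $\phi'(x)\ge\phi(x)$. So the sum of $\phi$ over the excursion is at most the total drop of $\Psi_j$. This equals the total drop of $\Psi_0$, because the two functions agree at both ends. Summing over excursions proves (A.3).

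Now negate all outcomes. This replaces $(k,l,u)$ by $(n-k,\,n_1+1-u,\,n_1+1-l)$, and $(N,H_z)$ by $(n_1-N,\,n_1-H_z)$. The hypotheses are preserved, so (A.3) gives
$$\mathbb P(H_0<u\le N)+\mathbb P(N<l\le H_1)\le\mathbb P(H_0<u\le H_1).\tag{A.4}$$
Finally, fact (a) gives
$$\mathbb P(N<l)=\mathbb P(H_1<l,H_0<l)+\mathbb P(N<l\le H_0)+\mathbb P(N<l\le H_1),$$
$$\mathbb P(N\ge u)=\mathbb P(H_1\ge u,H_0\ge u)+\mathbb P(H_1<u\le N)+\mathbb P(H_0<u\le N).$$
Adding these and using (A.3) and (A.4), we obtain
$$\mathbb P(N<l)+\mathbb P(N\ge u)\le\mathbb P(H_1<l)+\mathbb P(H_1\ge u).\qquad∎$$

### A.2 Proof of Theorem 2

We have $l<u$ because $\delta<1$, and $l+u=2kr_1+1$ by the symmetry of $H$. If $\mathbb P(H<l)=0$, the interval is $\mathbb R$ and there is nothing to prove. Otherwise its endpoints are finite. Subtract $\theta_z$ from $Y(z)$. The interval then fails exactly when
$$y_{1,l}>y_{0,k+1-l}\quad\text{or}\quad y_{1,u}<y_{0,k+1-u}.$$
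These inequalities are strict, order statistics are continuous in the outcomes, and there are finitely many assignments. So every failing assignment still fails after a sufficiently small perturbation of the population.

The $k$ smallest entries of each $Y(z)$ are nonpositive and the others are nonnegative. We can therefore choose the perturbation so that the hypotheses of Theorem 1 hold. In the perturbed population, (A.1) shows that failure is the event $N\notin[l,u)$. By Theorem 1, its probability is at most $\mathbb P\{H\notin[l,u)\}$.

With a constant effect and distinct $Y_i(0)$, the two vectors $Y(z)-q_{z,\alpha}$ coincide. Then (A.1) applies without perturbation and $N$ is distributed as $H$, which gives equality. ∎

### A.3 Proof of Proposition 1

Let $k\le n/2$. Put $g(x)=nx$ for $x<0$ and $g(x)=x$ for $x\ge0$, and set
$$Y_i(1)=g(i-k),\qquad Y_i(0)=-g(i-n-1+k).$$
Both quantiles are zero. Negative values of $Y(1)$ are at most $-n$, positive values of $Y(0)$ are at least $n$, and all other values lie in $(-n,n)$. The upper endpoint is therefore negative if $y_{1,u}<0$ or $y_{0,k+1-u}>0$.

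The first event says that at least $u$ of the first $k-1$ units are treated. The second says that at least $u$ of the last $k$ units are treated. If $2u>n_1$, they are disjoint, and their union has probability at least $2\mathbb P(H\ge u)-\mathbb P(H=u,Z_k=1)$, where we take $H=T_1(\{1,\dots,k\})$.

(i) Here $2u>n_1$, and the bound tends to $\delta$ by the hypergeometric central limit theorem. Theorem 2 gives the matching upper bound.

(ii) Fix $u\ge2$ and $n_1=2u-1$. Let $n\to\infty$ through multiples of five, and take $\delta=2\mathbb P(H\ge u)$. The bound above is at least $\delta-n_1/n$. The law of $H$ tends to $\mathrm{Bin}(n_1,2/5)$, so
$$\mathbb P(H=u)/\mathbb P(H=0)\to\binom{2u-1}{u}(2/3)^u>1 .$$
Thus $l\ge1$ for large $n$. The lower endpoint is then positive whenever all treated units lie in the middle fifth of the indices, an event whose probability tends to $5^{-n_1}$. The total error therefore exceeds $\delta$ for large $n$. The limit of $\delta$ is arbitrarily small when $u$ is large. ∎

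### A.4 Proof of Lemma 1

First let both variances equal one. Then $U=(\xi_1-\xi_0)/2$ and $V=(\xi_1+\xi_0)/2$ are independent centered Gaussian variables, possibly degenerate. Given $V=v$, the function $\psi(x)=g_1(v+x)-g_0(v-x)$ is nondecreasing, with $\psi(-|v|)\le0\le\psi(|v|)$. Hence there is $x_0\in[-|v|,|v|]$ such that $\psi\le0$ to its left and $\psi\ge0$ to its right.

The event in the lemma is $\{\psi(U-t)\le0\le\psi(U+t)\}$. Its conditional probability is at least
$$\mathbb P(|U-x_0|<t)\ge\mathbb P(|U+v|<t),$$
since $|x_0|\le|v|$. Averaging over $v$ gives $\mathbb P(|\xi_1|<t)=2\Phi(t)-1$.

For standard deviations $s_z\in(0,1]$, apply this to $\xi_z/s_z$ and $g_z(s_z\,\cdot)$. This gives the bound with shifts $s_zt$, and increasing the shifts to $t$ enlarges the event. If $s_z=0$ for some $z$, the event contains $\{|\xi_{1-z}|\le t\}$. ∎

### A.5 Proof of Theorem 3

For a fixed array $x=(x_i)$, write $\mathbb G(x)=(nr_1r_0)^{-1/2}\sum_iZ_i(x_i-\bar x)$. The mean of $x_i-\bar x$ over arm $z$ is $(-1)^{1-z}(r_{1-z}/n_z)^{1/2}\mathbb G(x)$, and $M=\|\mathbb G(W)\|^2$. We use two known bounds for a CRE.

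**Lemma A2** (Wang and Li, 2022, Theorem 1(iii)). *Let $x_i\in\mathbb R^d$ have mean zero and identity finite-population covariance, and put $\gamma=d^{1/4}(nr_1r_0)^{-1/2}n^{-1}\sum_i\|x_i\|^3$. On every measurable convex set, the law of $\mathbb G(x)$ differs from the standard Gaussian law by at most $174\gamma+7\gamma^{1/3}$.*

**Lemma A3** (Bloniarz et al., 2016, Lemma 1, with a weaker constant). *If the scalars $x_i$ have finite-population variance $s_x^2$, then $\mathbb P\{|\mathbb G(x)|>ts_x\}\le2\exp(-r_1r_0t^2/2)$ for $t>0$.*

It suffices to treat an arbitrary sequence of populations. Stochastic orders refer to ReM, and $C$ denotes a constant.

Jensen's inequality gives $\gamma_n\ge(K_n+1)^{7/4}/(C\sqrt n)$. Assumption 2 therefore implies $K_n=o(n^{2/7})$ and $1/p_n=o(n^{1/6})$. Lemma A2 gives $\mathbb P(M\le a_n)/p_n\to1$. So the probability of any event under ReM is at most $Cn^{1/6}$ times its probability under a CRE.

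Let $D_z(m)$ be the fraction of arm $z$ whose rank in $Y(z)$ is at most $m$, minus $m/n$. By Lemma A3 and a union bound, with probability tending to one under ReM,
$$|\beta_z^\top\mathbb G(W)|\le\log n,\qquad |D_z(m)-D_z(m')|\le\frac{C|m-m'|^{1/2}\log n}{n}\quad(0\le m,m'\le n).\tag{A.5}$$

**Step 1: the regression coefficients.** Define $\tilde\beta_z$ like $\hat\beta_z$, with $v_i(z)$ in place of $\hat v_i$. Under a CRE, $\tilde\beta_z$ is a sample mean with expectation $(1-1/n)\beta_z$, and $\mathbb E\|\tilde\beta_z-\beta_z\|^2\le C(K_n+1)/n$. Since $2/7+1/6<1/2$, it follows that $\|\tilde\beta_z-\beta_z\|=o_p(n^{-1/4})$ under ReM.

Within arm $z$, the indicators $\hat v_i$ and $v_i(z)$ select nested initial segments of the same ordering. By (A.5), these differ in a set $J$ of $O_p(\sqrt n\log n)$ units. The standardization of $W$ and the Cauchy–Schwarz inequality give
$$\Big\|\sum_{i\in J}W_i\Big\|\le(n|J|)^{1/2}.\tag{A.6}$$
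Hence $\|\hat\beta_z-\beta_z\|=O_p(n^{-1/4}\log n)$. Also $\mathbb E(M\mid M\le a_n)\le\mathbb EM=K_n$, so $\|\mathbb G(W)\|=O_p(n^{1/7})$. With $\bar\rho_z=\max(\rho_z,1/\log n)$, we conclude that
$$(\hat\beta_z-\beta_z)^\top\mathbb G(W)=o_p(\bar\rho_z),\qquad \hat\rho_z/\bar\rho_z=1+o_p(1).\tag{A.7}$$

**Step 2: the ranks of the endpoints.** We derive an expansion of Bahadur (1966) type for ranks, where no smoothness is needed. By (A.5) and (A.7), $\alpha_z^\pm-\alpha=O_p(n^{-1/2}\log n)$, so these levels lie in $(0,1)$ with probability tending to one. Let $m_z^\pm$ be the population rank of the unit that supplies $\hat q_z(\alpha_z^\pm)$. Then
$$m_z^\pm/n+D_z(m_z^\pm)=\alpha_z^\pm+O(1/n).$$
Applying (A.5) once gives $m_z^\pm-k=O_p(\sqrt n\log n)$. Applying it again gives
$$(m_z^\pm-k)/n=\alpha_z^\pm-\alpha-D_z(k)+O_p(n^{-3/4}\log^{3/2}n).$$

Define $e_i(z)=\{v_i(z)-k/n\}/\kappa-\beta_z^\top W_i$. These residuals are centered, orthogonal to $W$, and have variance $\rho_z^2$. The quantity $D_z(k)/\kappa$ equals $\beta_z^\top\bar W_z$ plus the mean of $e(z)$ over arm $z$. Using (A.7), we obtain
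$$x_z^\pm:=\frac{m_z^\pm-k}{n\omega_z}=\xi_{z,n}\pm c+o_p(1),\tag{A.8}$$
where $\omega_z=\kappa\bar\rho_z(r_{1-z}/n_z)^{1/2}$ and $\xi_{z,n}=(-1)^z\mathbb G(e(z))/\bar\rho_z$.

**Step 3: Gaussian limits.** The covariance matrix of $(\xi_{1,n},\xi_{0,n})$ under a CRE has diagonal entries at most one. From any subsequence, extract a further one along which it converges to some $\Sigma$. A fixed linear combination of $\xi_{1,n}$ and $\xi_{0,n}$ has the form $\mathbb G(x)$, where $x$ is centered, is orthogonal to $W$, and satisfies $|x_i|\le C(1+\|W_i\|)\log n$.

For those $n$ with $s_x\ge1/\log n$, apply Lemma A2 to $(x_i/s_x,W_i)$. For this array $\gamma\le C\gamma_n\log^6n$, so
$$\sup_t\big|\mathbb P\{\mathbb G(x)\le ts_x,\ M\le a_n\}-\Phi(t)p_n\big|=o(p_n).$$
For those $n$ with $s_x<1/\log n$, Lemma A3 gives $\mathbb G(x)=o_p(1)$ under ReM. By the Cramér–Wold device, $(\xi_{1,n},\xi_{0,n})$ converges in law under ReM to $(\xi_1,\xi_0)\sim\mathcal N(0,\Sigma)$.

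**Step 4: coverage.** Let $g_{z,n}(x)=Y_{(m)}(z)-q_{z,\alpha}$, where $m$ is $k+\lfloor n\omega_zx\rfloor$ truncated to $[1,n]$. This deterministic function is nondecreasing and vanishes at zero. The interval covers $\tau_\alpha$ when
$$g_{1,n}(x_1^-)\le g_{0,n}(x_0^+)\quad\text{and}\quad g_{0,n}(x_0^-)\le g_{1,n}(x_1^+).$$
By (A.8), Step 3 and Skorokhod's representation, we may assume that $x_z^\pm\to\xi_z\pm c$ almost surely. Fix $t\in(0,c)$. With probability tending to one, $x_z^-\le\xi_z-t$ and $x_z^+\ge\xi_z+t$ for both $z$. Lemma 1, applied for each $n$, shows that the coverage is at least $2\Phi(t)-1-o(1)$. Letting $t\uparrow c$ proves the first claim.

For Mood's interval, take $K_n=0$. By the hypergeometric central limit theorem, the levels
$$l/n_1,\quad u/n_1,\quad (k+1-u)/n_0,\quad (k+1-l)/n_0$$
equal $\alpha_1^-,\alpha_1^+,\alpha_0^-,\alpha_0^+$ up to $o(n^{-1/2})$. So (A.8) holds, and Steps 3 and 4 apply unchanged. ∎

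### A.6 Proof of Theorem 4

By monotonicity, the convergence in Assumption 1 is uniform for bounded $t$. For every $t>0$ we have $F_z(q_{z,\alpha}-t/\sqrt n)<k/n\le F_z(q_{z,\alpha})$. Hence $F_z(q_{z,\alpha})=k/n+o(n^{-1/2})$. Since $Y_{(m)}(z)\le y$ exactly when $F_z(y)\ge m/n$, it follows that
$$Y_{(m)}(z)-q_{z,\alpha}=\frac{m-k}{nf_z}+o(n^{-1/2})$$
uniformly over $|m-k|\le C\sqrt n$, for each $C$.

Step 3 above shows that $\xi_{z,n}$ is tight. By (A.8), the length of $\hat{\mathcal C}_{\rm adj}$ is then $\sum_z2c\,\omega_z/f_z+o_p(n^{-1/2})$. Also $\sqrt n\,\omega_z/f_z=\sigma_z\rho_z+o(1)$. This proves the first formula, and the case $K_n=0$ proves the second.

The indicators $v_i(z)$ and $\mathbb 1\{Y_i(z)\le q_{z,\alpha}\}$ differ on $o(\sqrt n)$ units. Thus $\kappa_z-\kappa\to0$, and $\|b_z-\kappa\beta_z\|\to0$ by (A.6). Therefore
$$\tilde C_n=(\sigma_1+\sigma_0)^2+o(1),\qquad B_n=\|\sigma_1\beta_1+\sigma_0\beta_0\|^2+o(1).$$
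Subtracting and using $\|\beta_z\|^2+\rho_z^2=1$ gives the expression for $\tilde A_n$. Finally, adding an independent variable to a centered Gaussian variable cannot increase the probability of an interval centered at zero. Hence $\nu_n\ge c\,\tilde A_n^{1/2}$. ∎

### A.7 Proof of Theorem 5

Fix $\epsilon>0$ and draw a random population independently of $Z$. Let $\pi_1,\pi_0$ be $\mathrm{Beta}(\epsilon n\alpha,\epsilon n(1-\alpha))$ and let $U_i,U_i'$ be uniform on $(0,1)$, all independent. Set
$$Y_i(z)=\begin{cases}-\alpha U_i'/f_z,&U_i\le\pi_z,\\(1-\alpha)U_i'/f_z,&U_i>\pi_z.\end{cases}$$
Both $\pi_z$ and $F_z(0)$ equal $\alpha+O_p(n^{-1/2})$. By Chebyshev's inequality and monotonicity, $\sqrt n\{F_z(t/\sqrt n)-F_z(0)\}\to tf_z$ in probability, uniformly for bounded $t$. Hence
$$q_{z,\alpha}=\{\alpha-F_z(0)\}/f_z+o_p(n^{-1/2}),\tag{A.9}$$
and the same linear approximation holds around $q_{z,\alpha}$.

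Let $\mathcal P_n$ be the set of populations for which the error in Assumption 1 is at most $\eta_n$ in absolute value for all $|t|\le1/\eta_n$. If $\eta_n\to0$ slowly enough, the random population lies in $\mathcal P_n$ with probability tending to one. Every sequence chosen from the sets $\mathcal P_n$ satisfies Assumption 1, so the hypotheses on $\mathcal C_n$ hold uniformly over $\mathcal P_n$. Under the joint law of the population and the assignment, therefore,
$$\liminf_n\mathbb P(\tau_\alpha\in\mathcal C_n,\ \sqrt n\,|\mathcal C_n|\le w)\ge1-\delta.\tag{A.10}$$

Let $\hat\pi$ be the fraction of observed outcomes that are negative. Then
$$F_1(0)-\hat\pi=\frac1n\sum_{i:Z_i=0}\big(\mathbb 1\{U_i\le\pi_1\}-\mathbb 1\{U_i\le\pi_0\}\big)=r_0(\pi_1-\pi_0)+o_p(n^{-1/2}),$$
because the conditional variance is at most $|\pi_1-\pi_0|/n$. Similarly, $F_0(0)-\hat\pi=-r_1(\pi_1-\pi_0)+o_p(n^{-1/2})$. By (A.9),
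$$\tau_\alpha=(\alpha-\hat\pi)\Big(\frac1{f_1}-\frac1{f_0}\Big)-\Big(\frac{r_0}{f_1}+\frac{r_1}{f_0}\Big)(\pi_1-\pi_0)+o_p(n^{-1/2}).$$
The first term is a function of the data.

Given the data, $\pi_1$ and $\pi_0$ are independent Beta variables. The parameters of $\pi_z$ are $n(r_z+\epsilon)\{\alpha+o_p(1)\}$ and $n(r_z+\epsilon)\{1-\alpha+o_p(1)\}$. By the normal approximation to the Beta law, the conditional law of $\sqrt n$ times the second term is within $o_p(1)$, in Kolmogorov distance, of a normal law with variance
$$s_\epsilon^2=\lim_n\ \kappa^2\Big(\frac{r_0}{f_1}+\frac{r_1}{f_0}\Big)^2\Big(\frac1{r_1+\epsilon}+\frac1{r_0+\epsilon}\Big).$$
Such a law gives any interval of length $w'$ probability at most $2\Phi\{w'/(2s_\epsilon)\}-1$. Absorb the $o_p(n^{-1/2})$ remainder by taking $w'>w$, and then let $w'\downarrow w$. With (A.10), this gives $w\ge2cs_\epsilon$. As $\epsilon\downarrow0$, $s_\epsilon\to\lim_n(\sigma_1+\sigma_0)$, which completes the proof. ∎
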